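# A Short Proof of Optimality for Drifting Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Schapire's theorem that the OS algorithm plays a general drifting game essentially optimally when there are many chips. The hard half of the theorem is the lower bound, which was originally derived from a minimax theorem, a dual description of the potential function, and a random construction. We replace all three with one deterministic rule: the adversary raises a multiplier in small steps, one chip at a time, and stops as soon as its move is legal. The analysis consists of adding up one inequality per chip. It covers every game covered by the original theorem. It also shows that, for $T$ rounds and losses in an interval of length $\Delta$, more than $T\Delta/\epsilon$ chips suffice to bring the lower bound within $\epsilon$ of the upper bound.

**Keywords:** drifting games, boosting, lower bounds

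## 1. Introduction

We reprove the main result of Schapire (2001) on drifting games, a family of games that extends Freund's (1995) majority-vote game and models several problems in boosting and on-line learning. In these games, a *shepherd* repeatedly places weights on a collection of chips, and an *adversary* moves the chips subject to a single weighted constraint. The shepherd pays according to where the chips end up. Schapire defined a potential function for a single chip, together with a shepherd called OS whose loss never exceeds the initial potential. He then showed that no shepherd can guarantee appreciably less once the number of chips is large.

We recall the game in Section 2. The upper bound is already simple, and we include Schapire's argument for it in Section 3 so that the whole theorem is proved here.

Our contribution is the proof of the lower bound in Section 4. The original proof uses a minimax theorem to rewrite the potential in terms of distributions over drifts. It then biases these distributions, samples from them, and applies Hoeffding's inequality twice, once for the constraint and once for the potential. We work directly from the definition of the potential and use neither convexity nor probability. We list a sequence of candidate moves in which consecutive candidates differ in at most one chip. The first candidate, and every illegal one, keeps nearly all of the total potential. Hence the first legal candidate loses little more than one chip's worth.

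In Section 5, we show that the number of chips required by this argument is the best possible in general. Section 6 compares the argument with later lower bounds for particular games (Mukherjee & Schapire, 2010, 2013; Wang & Kohn, 2022) and identifies the ideas it borrows from Lagrangian relaxation.

## 2. Drifting games

A game has $T$ rounds and $m$ chips. Its other parameters are a set $B\subseteq\mathbb{R}^n$ of drifts, a number $\delta\ge 0$, a loss function $L:\mathbb{R}^n\to\mathbb{R}$, and a norm $\|\cdot\|=\|\cdot\|_p$ with $p\geq 1$ and dual norm $\|\cdot\|_q$. It is convenient to write

$$g(\mathbf{w},\mathbf{z})=\mathbf{w}\cdot\mathbf{z}-\delta\|\mathbf{w}\|.$$

Note that $g(c\mathbf{w},\mathbf{z})=c\,g(\mathbf{w},\mathbf{z})$ for $c\ge0$.

Chip $i$ starts at $\mathbf{s}_i^1=\mathbf{0}$. In round $t$, the shepherd announces weight vectors $\mathbf{w}_1^t,\ldots,\mathbf{w}_m^t\in\mathbb{R}^n$. The adversary replies with a *move*, that is, a list of drifts $\mathbf{z}_1^t,\ldots,\mathbf{z}_m^t\in B$. The move must be *legal*, meaning that

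$$\sum_i g(\mathbf{w}_i^t,\mathbf{z}_i^t)\ge0. \tag{1}$$

Chip $i$ then advances to $\mathbf{s}_i^{t+1}=\mathbf{s}_i^t+\mathbf{z}_i^t$. The shepherd's loss is $\frac1m\sum_i L(\mathbf{s}_i^{T+1})$.

Throughout, we make Schapire's three assumptions and no others. In particular, $B$ need not be finite or closed, and $L$ need not be continuous.

**Assumption 1.** Every $\mathbf{z}\in B$ has $\|\mathbf{z}\|_q\le1$.

**Assumption 2.** The values of $L$ lie in a bounded interval $[L_{\min},L_{\max}]$.¹ We write $\Delta=L_{\max}-L_{\min}$.

**Assumption 3.** For some $\mu>0$, every $\mathbf{w}\in\mathbb{R}^n$ admits a drift $\mathbf{z}\in B$ with $g(\mathbf{w},\mathbf{z})\ge\mu\|\mathbf{w}\|$.

For an example, take $n=1$, $B=\{-1,+1\}$ and $\delta<1$, and let $L(s)$ be $1$ for $s<T$ and $0$ otherwise. Here the shepherd pays for every chip that ever steps to the left. The assumptions hold with $\Delta=1$ and $\mu=1-\delta$. We use this game in Section 5.

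## 3. The OS algorithm and an upper bound

The potentials are defined by $\phi_T=L$ and

$$\phi_{t-1}(\mathbf{s})=\min_{\mathbf{w}\in\mathbb{R}^n}\ \sup_{\mathbf{z}\in B}\ \bigl(\phi_t(\mathbf{s}+\mathbf{z})+g(\mathbf{w},\mathbf{z})\bigr). \tag{2}$$

In round $t$, OS gives chip $i$ a weight vector that attains this minimum at $\mathbf{s}=\mathbf{s}_i^t$. We first check that these definitions make sense.

**Lemma 1.** *The minimum in Eq. (2) is attained, and every $\phi_t$ takes its values in $[L_{\min},L_{\max}]$.*

**Proof:** The bounds hold for $\phi_T$. Suppose they hold for $\phi_t$, fix $\mathbf{s}$, and let $H(\mathbf{w})$ be the supremum in Eq. (2). Then $H(\mathbf{0})\le L_{\max}$, and Assumption 3 gives $H(\mathbf{w})\ge L_{\min}+\mu\|\mathbf{w}\|$. As a supremum of continuous functions, $H$ is lower semicontinuous. It therefore attains its minimum on the nonempty compact set $\{\mathbf{w}:H(\mathbf{w})\le L_{\max}\}$, and this minimum lies in $[L_{\min},L_{\max}]$. □

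**Theorem 2.** *Under Assumptions 1–3, no adversary can make the loss of OS exceed $\phi_0(\mathbf{0})$.*

**Proof:** The weights chosen by OS satisfy

$$\phi_t(\mathbf{s}_i^{t+1})+g(\mathbf{w}_i^t,\mathbf{z}_i^t)\le\phi_{t-1}(\mathbf{s}_i^t).$$

Summing over $i$ and using Eq. (1), we see that the average potential of the chips cannot rise in any round. It begins at $\phi_0(\mathbf{0})$ and ends at the shepherd's loss. □

## 4. A lower bound

We now prove the matching lower bound. This is the theorem of Section 5 of Schapire (2001), with an explicit threshold in place of "$m$ sufficiently large."

**Theorem 3.** *Under Assumptions 1–3, let $\epsilon>0$ and $m>T\Delta/\epsilon$. Then there is a deterministic adversary against which every shepherd suffers loss at least $\phi_0(\mathbf{0})-\epsilon$.*

The theorem follows from a lemma about a single round.

**Lemma 4.** *Fix a round $t$, positions $\mathbf{s}_1,\ldots,\mathbf{s}_m$, weight vectors $\mathbf{w}_1,\ldots,\mathbf{w}_m$, and $\eta>0$. Some legal move $\mathbf{z}_1,\ldots,\mathbf{z}_m$ satisfies*

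$$\sum_i\phi_t(\mathbf{s}_i+\mathbf{z}_i)\ \ge\ \sum_i\phi_{t-1}(\mathbf{s}_i)-2m\eta-\Delta.$$

**Proof:** Multiplying all the weight vectors by one positive constant does not affect which moves are legal, so we may assume that $\|\mathbf{w}_i\|\le\eta$ for all $i$. Write $g_i(\mathbf{z})=g(\mathbf{w}_i,\mathbf{z})$. By Assumption 1, $g_i(\mathbf{z})\le\mathbf{w}_i\cdot\mathbf{z}\le\eta$ for all $\mathbf{z}\in B$.

For each chip $i$ and each integer $k\ge0$, taking $\mathbf{w}=k\mathbf{w}_i$ in Eq. (2) shows that there is a drift $\mathbf{z}_{i,k}\in B$ with

$$\phi_t(\mathbf{s}_i+\mathbf{z}_{i,k})+k\,g_i(\mathbf{z}_{i,k})\ \ge\ \phi_{t-1}(\mathbf{s}_i)-\eta. \tag{3}$$

We choose these drifts so that $g_i(\mathbf{z}_{i,k})\ge0$ for all large $k$. This is automatic if $\mathbf{w}_i=\mathbf{0}$. Otherwise, Assumption 3 provides a drift with $g_i>0$, and that drift satisfies Eq. (3) for all large $k$.

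The adversary now proceeds as follows:

> Start from the move $\mathbf{z}_{1,0},\ldots,\mathbf{z}_{m,0}$. In pass $k=0,1,2,\ldots$, visit the chips one at a time, replacing $\mathbf{z}_{i,k}$ by $\mathbf{z}_{i,k+1}$. Stop after the first replacement that leaves a legal move, and play that move.

By our choice of drifts for large $k$, the procedure stops. Suppose it stops in pass $k$, and let $\mathbf{y}_1,\ldots,\mathbf{y}_m$ be the move just before the last replacement. Either this is the starting move, in which case $k=0$, or it is illegal. In both cases,

$$k\sum_i g_i(\mathbf{y}_i)\le0. \tag{4}$$

Each $\mathbf{y}_i$ is $\mathbf{z}_{i,k}$ or $\mathbf{z}_{i,k+1}$. Since $g_i\le\eta$, Eq. (3) gives in either case

$$\phi_t(\mathbf{s}_i+\mathbf{y}_i)+k\,g_i(\mathbf{y}_i)\ \ge\ \phi_{t-1}(\mathbf{s}_i)-2\eta.$$

Summing over $i$ and using Eq. (4), we obtain

$$\sum_i\phi_t(\mathbf{s}_i+\mathbf{y}_i)\ \ge\ \sum_i\phi_{t-1}(\mathbf{s}_i)-2m\eta.$$

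The last replacement affects only one term on the left, and by Lemma 1 it lowers that term by at most $\Delta$. □

**Proof of Theorem 3:** Since $m>T\Delta/\epsilon$, there is an $\eta>0$ with $2\eta+\Delta/m=\epsilon/T$. In every round, the adversary plays the move given by Lemma 4.² The average potential then falls by at most $\epsilon/T$ per round. It begins at $\phi_0(\mathbf{0})$, and after $T$ rounds it equals the shepherd's loss. □

## 5. The number of chips

Let $V_m$ be the infimum, over all shepherds, of the worst-case loss with $m$ chips. Letting $\epsilon$ decrease to $T\Delta/m$ in Theorem 3 and combining with Theorem 2, we get, for every $m\ge1$,

$$\phi_0(\mathbf{0})-\frac{T\Delta}{m}\ \le\ V_m\ \le\ \phi_0(\mathbf{0}). \tag{5}$$

By comparison, the condition on $m$ in the original proof asks for on the order of $(T\Delta/\epsilon)^2\log\bigl(T\Delta/(\epsilon\mu)\bigr)$ chips to reach accuracy $\epsilon$.

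The example of Section 2 shows that, in a bound for all games, $T\Delta/m$ cannot be replaced by $cT\Delta/m$ for any constant $c<1$. Let $m\ge2$ and $\delta=1-2r$, where $0<r<1/m$. Suppose the shepherd always gives every chip weight $1$. A move that sends any chip left has $\sum_i z_i\le m-2<\delta m$, and so is illegal. Thus $V_m=0$.

To bound the potential in this game, note that $\phi_t(s)=1$ for all $s<t$, by backward induction on $t$. Hence the numbers $x_t=\phi_t(t)$ satisfy $x_T=0$ and

$$x_{t-1}=\min_{w\in\mathbb{R}}\ \max\bigl\{x_t+w-\delta|w|,\ \ 1-w-\delta|w|\bigr\}.$$

For $w\ge0$, averaging the two entries with coefficients $1-r$ and $r$ gives $(1-r)x_t+r$. For $w<0$, the second entry is at least $1$, which is at least $(1-r)x_t+r$. Therefore $1-x_{t-1}\le(1-r)(1-x_t)$, and

$$\phi_0(0)-V_m\ \ge\ 1-(1-r)^T.$$

As $r$ increases to $1/m$, the right side tends to

$$1-\Bigl(1-\frac1m\Bigr)^T\ \ge\ \frac{T}{m}\Bigl(1-\frac{T}{2m}\Bigr).$$

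This exceeds $cT/m$ when $m$ is large compared with $T$, which proves the claim.

## 6. Relation to earlier arguments

The plan of bounding the fall in total potential one round at a time is taken from Schapire (2001), who built on Freund (1995). What differs is the way the move is found. Lemma 4 above takes the place of Schapire's Lemmas 4 and 5 and of his random construction.

The closest later work is by Mukherjee and Schapire. For the one-dimensional game of prediction with continuous experts, they gave a combinatorial lower bound that is simpler than the probabilistic one and needs far fewer chips (Mukherjee & Schapire, 2010). For their multiclass boosting games, they proved optimality with a number of examples of order $T\Delta/\epsilon$ (Mukherjee & Schapire, 2013), so a threshold of the form in Theorem 3 already appears in that setting. Wang and Kohn (2022) treat four one-dimensional games, using the probabilistic argument for one and the combinatorial argument for the other three. These results concern particular families of games, whereas Theorem 3 allows any dimension, norm, drift set and loss satisfying Assumptions 1–3.

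The ingredients of Lemma 4 are familiar in optimization. Using a common multiplier to split a constrained sum into independent choices is the method of Everett (1963). Passing between Lagrangian solutions by single exchanges until the constraint is crossed is an idea used by Ravi and Goemans (1996) for spanning trees. Raising prices gradually while keeping each choice nearly optimal is reminiscent of Bertsekas's (1988) auction algorithm.

The lemma itself can be read as a bound on the duality gap of a separable problem with one constraint. Bounds of that kind were derived from the Shapley–Folkman theorem by Aubin and Ekeland (1976). Udell and Boyd (2016) sharpened them, for semicontinuous functions on compact sets, to one exceptional term per constraint, and their tightness example resembles the case $T=1$ of ours. Those proofs first solve a convexified problem and then examine the structure of its solutions. With a single constraint, the stopping rule in Lemma 4 makes both steps unnecessary.

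## 7. Open problems

The lower bound in Eq. (5) says nothing when $m\le T$. How large can $\phi_0(\mathbf{0})-V_m$ be in that range, as an exact function of $m$, $T$ and $\Delta$?

The example in Section 5 also lets $\delta$ depend on $m$. For which fixed games is the gap of order $1/m$, and for which does it shrink faster?

## Notes

1. As Schapire observes, it is enough for $L$ to be bounded on the ball $\|\mathbf{s}\|_q\le T$. That case reduces to ours by resetting $L$ to $L_{\min}$ outside the ball. By Assumption 1 and backward induction, this changes neither the loss of any play nor the values of $\phi_t$ on the ball $\|\mathbf{s}\|_q\le t$.
2. This adversary looks only at the round number and the current positions and weights. The same adversary therefore works against every shepherd, and against a randomized shepherd the bound holds on every play.
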